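\documentclass[10pt,twocolumn,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array}

\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\defeq}{\triangleq}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\vecz}{\mathbf{0}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\tilell}{\widetilde{\ell}}
\newcommand{\tilf}{\widetilde{f}}
\newcommand{\barq}{\overline{q}}
\newcommand{\barW}{\overline{\mathbf{W}}}
\DeclareMathOperator*{\argmin}{arg\,min}

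\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{assump}{Assumptions}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Convergence Proof for Online Nonnegative Matrix Factorization with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao and Tan showed that, almost surely, the objective values of their online algorithm for nonnegative matrix factorization with outliers converge, and its dictionaries approach the set of stationary points of the expected loss. We give a short and self-contained proof of both statements, with no additional assumption. The proof compares each surrogate with its conditional mean and never introduces the empirical loss. Its only probabilistic estimate is a second-moment bound for sums of bounded orthogonal vectors. What remains is a deterministic argument about a single two-sided inequality. Empirical process theory, martingale convergence theorems, Lipschitz continuity of the gradient and bounds on the individual steps of the algorithm are not needed.
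\end{abstract}

\section{Introduction}\label{sec:intro}
Nonnegative matrix factorization (NMF) writes each data sample, approximately, as a nonnegative combination of the columns of a nonnegative dictionary $\bW$ \cite{Lee_99}. For samples that arrive in a stream and may have grossly corrupted entries, Zhao and Tan \cite{Zhao_17} proposed {\em online NMF with outliers}. This algorithm encodes each new sample by a coefficient vector and a sparse outlier vector. It then chooses the dictionary $\bW_t$ that minimizes a surrogate $\tilf_t$ built from all the codes computed so far.

Their main result \cite[Theorems~1 and~2]{Zhao_17} concerns the expected loss $f$. It states that, almost surely (a.s.), $\tilf_t(\bW_t)$ and $f(\bW_t)$ converge to a common limit and $\bW_t$ approaches the set of stationary points of $f$. There are two difficulties. The dictionary $\bW_t$ depends on the very samples that define $\tilf_t$, so a law of large numbers for a fixed $\bW$ is not enough. Also, the codes in $\tilf_t$ were computed from outdated dictionaries, so $\tilf_t(\bW_t)$ could overestimate $f(\bW_t)$.

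\subsection{Previous Works}\label{sec:prev}
The standard way to overcome these difficulties is due to Mairal, Bach, Ponce and Sapiro \cite{Mairal_10}. It was put in general form by Mairal \cite{Mairal_13} and by Razaviyayn, Sanjabi and Luo \cite{Raza_16}, and it is the method of \cite{Zhao_17}. One inserts the empirical loss $f_t$ between $\tilf_t$ and $f$. Empirical process theory bounds $\bbE\sup|f_t-f|$ by $O(t^{-1/2})$. The quasi-martingale convergence theorem then shows that $\tilf_t(\bW_t)$ converges, and that the gaps $b_t=\tilf_t(\bW_t)-f_t(\bW_t)$ satisfy $\sum_t b_t/t<\infty$. Next, one proves $\norm{\bW_{t+1}-\bW_t}=O(1/t)$, deduces $|b_{t+1}-b_t|=O(1/t)$, and obtains $b_t\to0$ from a lemma on real series. Finally, a uniform law of large numbers leads back from $f_t$ to $f$. The versions in \cite{Mairal_13,Raza_16} are the simplest earlier proofs of such a result that we know.

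\subsection{Main Contributions}
We prove both theorems of Zhao and Tan from first principles. The simplification has three sources.
\begin{enumerate}
\item We dispense with $f_t$. The conditional mean of each term of $\tilf_t$ already lies above $f$, and the terms belong to a {\em finite-dimensional} vector space. A variance computation therefore controls the noise for all $\bW$ at once.
\item After the accumulated noise is subtracted, the surrogate values decrease along each sample path, up to summable errors. Thus no convergence theorem for stochastic processes is required.
\item We deduce the stability of the dictionaries from the convergence of the surrogate values. This takes one line and uses only strong convexity and the nonnegativity of the loss.
\end{enumerate}

\subsection{Paper Organization}
Section~\ref{sec:related} credits the ideas that we borrow. Sections~\ref{sec:prob} and~\ref{sec:algo} recall the problem and the algorithm. Section~\ref{sec:conv} contains the entire proof. Section~\ref{sec:ext} treats other constraints and mini-batches, and Section~\ref{sec:con} concludes.

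\subsection{Notations}
Matrices and vectors are set in boldface. The data dimension is $F$ and the number of dictionary columns is $K$. We write $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product (the Frobenius ones for matrices), and $\norm{\cdot}_1$ for the $\ell_1$ norm. The letter $c$ denotes a positive constant that does not depend on $t$ and may change from one argument to the next.

\section{Related Works}\label{sec:related}
\subsection{Stochastic Majorization-Minimization}
The method of Section~\ref{sec:prev} has been extended to approximate surrogates \cite{Mensch_18}, to Markovian data \cite{Lyu_20}, and to weakly convex and multi-convex surrogates, with convergence rates \cite{Lyu_22}. These works address harder settings, which we do not treat. We keep two steps from this literature. One is the comparison of $\bW_{t+1}$ with $\bW_t$ in the minimization of $\tilf_{t+1}$ \cite{Mairal_10}. The other is the passage from Theorem~\ref{thm:values} to Theorem~\ref{thm:stat} through a limiting surrogate that touches $f$ from above. Here we follow \cite{Raza_16}, and obtain the limit by finite-dimensional compactness as in \cite{Mairal_13,Zhao_17}.

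\subsection{Stochastic Approximation of Sufficient Statistics}
Splitting sufficient statistics into a conditional mean and a martingale difference is standard for stochastic and online EM \cite{Delyon_99,Cappe_09} and for their extensions to other surrogates \cite{Nguyen_22,Dieu_25,Tran_26}. In particular, Dieuleveut, Fort, Hegazy and Wai \cite{Dieu_25} describe online dictionary learning in this way, with a mean surrogate that majorizes the expected loss. We use the same splitting, but not the general theory of stochastic approximation that usually follows it. That theory brings hypotheses of its own. For instance, \cite[Theorem~5]{Cappe_09} requires an open parameter set, a continuously differentiable map from statistics to minimizers, and a nowhere dense set of critical values. None of these is assumed in \cite{Zhao_17} or here.

\subsection{Classical Arguments}
Lemma~\ref{lem:reg} is a result of Danskin type \cite{Bon_98}. Lemma~\ref{lem:noise} uses Rajchman's subsequence proof of the strong law \cite[Section~5.1]{Chung_01}. Averaging over a short window, as in the proof of Theorem~\ref{thm:values}, is the usual device behind Tauberian theorems for Ces\`aro means \cite[Chapter~VI]{Hardy_49}. We prove directly everything that we need from these sources.

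\section{Problem Formulation}\label{sec:prob}
The samples $\bv_1,\bv_2,\ldots\in\bbR_+^F$ are independent with common distribution $\bbP$. A code $\bz=(\bh,\br)$ consists of a coefficient vector and an outlier vector. Dictionaries and codes are constrained to the sets
\begin{align*}
\calC&\defeq\{\bW\in\bbR_+^{F\times K}:\text{each column has norm}\le1\},\\
\calZ&\defeq\bbR_+^K\times\{\br\in\bbR^F:\textstyle\max_i|r_i|\le M\},
\end{align*}
where $0<M\le\infty$. For $\lambda\ge0$, let
\begin{align}
\tilell(\bv,\bW,\bz)\defeq{}&\tfrac12\norm{\bv-\bW\bh-\br}^2+\lambda\norm{\br}_1\nonumber\\
&+\phi(\bz)+\psi(\bW).\label{eq:loss}
\end{align}
The regularizer $\phi$ is continuous and nonnegative on $\calZ$. The regularizer $\psi$ is differentiable on $\bbR^{F\times K}$ and nonnegative on $\calC$. The basic formulation of \cite{Zhao_17} is the case $\phi=\psi=0$; Remark~\ref{rmk:assump} explains why we carry the regularizers along.

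For {\em every} $\bW\in\bbR^{F\times K}$, feasible or not, define
\begin{equation*}
\ell(\bv,\bW)\defeq\inf_{\bz\in\calZ}\tilell(\bv,\bW,\bz),\quad
f(\bW)\defeq\bbE_{\bv\sim\bbP}\,\ell(\bv,\bW).
\end{equation*}
The function $\ell(\cdot,\bW)$ is upper semicontinuous and lies between $\psi(\bW)$ and $\tilell(\cdot,\bW,\vecz)$, so $f$ is well defined and finite for bounded data. The problem to be solved is
\begin{equation}
\min_{\bW\in\calC}f(\bW).\label{eq:problem}
\end{equation}

\section{Algorithm}\label{sec:algo}
The algorithm of \cite{Zhao_17} starts from some $\bW_0\in\calC$, independent of the data. At time $t\ge1$ it computes
\begin{equation}
\bz_t\in\argmin_{\bz\in\calZ}\tilell(\bv_t,\bW_{t-1},\bz),\quad
\bW_t\in\argmin_{\bW\in\calC}\tilf_t(\bW),\label{eq:algo}
\end{equation}
where
\begin{equation*}
\tilf_t\defeq\frac1t\sum_{i=1}^tq_i,\qquad q_i(\bW)\defeq\tilell(\bv_i,\bW,\bz_i).
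\end{equation*}
As in the analysis of \cite{Zhao_17}, both minimizations are exact. Ties, if any, are broken measurably, so that $\bW_t$ is measurable with respect to $\calF_t\defeq\sigma(\bW_0,\bv_1,\ldots,\bv_t)$.

\section{Convergence Analyses}\label{sec:conv}
\subsection{Preliminaries}
The following assumptions are in force throughout this section.
\begin{assump}\quad
\begin{enumerate}
\item The support $\calV$ of $\bbP$ is compact.\label{as:supp}
\item There is $m_1>0$ such that $\tilell(\bv,\bW,\cdot)$ is $m_1$-strongly convex on $\calZ$ whenever $(\bv,\bW)\in\calV\times\calC$.\label{as:code}
\item Almost surely, there is $m_2>0$ such that $\tilf_t$ is $m_2$-strongly convex on $\calC$ for all sufficiently large $t$.\label{as:dict}
\end{enumerate}
\end{assump}

\begin{remark}\label{rmk:assump}
These are the assumptions of \cite{Zhao_17}, except that the third is imposed there for all $t\ge1$ with a fixed $m_2$. Zhao and Tan propose to enforce the last two by adding strongly convex regularizers. Some regularization is in fact necessary: if $\phi=0$, then Assumption~\ref{as:code} fails at $\bW=\vecz$, where the loss does not depend on $\bh$. With \eqref{eq:loss} we cover both the literal statements of \cite{Zhao_17} and their regularized versions. For example, both assumptions hold when $\phi(\bz)=\frac{m_1}{2}\norm{\bz}^2$ and $\psi(\bW)=\frac{m_2}{2}\norm{\bW}^2$.
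\end{remark}

We use strong convexity only in the following familiar form. A continuous $m$-strongly convex function $g$ on a nonempty closed convex set has a unique minimizer $x^*$, and on that set
\begin{equation}
g(x)-g(x^*)\ge\tfrac m2\norm{x-x^*}^2.\label{eq:growth}
\end{equation}

Let $\calQ$ be the vector space of functions on $\bbR^{F\times K}$ spanned by $\psi$ and the polynomials of degree at most two. It contains every $q_t$ and $\tilf_t$, and its elements are differentiable. It is finite-dimensional, and we equip it with the Euclidean norm of the coefficients in a fixed basis. Then $\max_\calC|q|\le c\norm{q}$ for all $q\in\calQ$. Convergence in $\calQ$ implies uniform convergence on $\calC$ and pointwise convergence everywhere.

\begin{definition}
A matrix $\barW\in\calC$ is a {\em stationary point} of \eqref{eq:problem} if $f$ is differentiable at $\barW$ and $\ip{\nabla f(\barW)}{\bW-\barW}\ge0$ for all $\bW\in\calC$.
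\end{definition}

\subsection{Main Results and Key Lemmas}
We first prove the two theorems. They use two elementary lemmas, which are proved independently at the end of this subsection. Lemma~\ref{lem:reg} says that the optimal code $\bz^*(\bv,\bW)$ is bounded and continuous on $\calV\times\calC$, and that $f$ is differentiable at each point of $\calC$. Lemma~\ref{lem:noise} says that averages of bounded martingale differences are $O(t^{-1/4})$ a.s.

\begin{theorem}[Convergence of the objective values]\label{thm:values}
Almost surely, the sequences $\{\tilf_t(\bW_t)\}_{t\ge1}$ and $\{f(\bW_t)\}_{t\ge1}$ converge to the same finite limit $u\ge0$.
\end{theorem}

\begin{proof}
{\em Step 1: The noise.} By Lemma~\ref{lem:reg} and Assumption~\ref{as:supp}, the $q_t$ lie in a fixed bounded subset of $\calQ$. Since $\bv_t$ is independent of $\calF_{t-1}$, the conditional mean $\barq_t\defeq\bbE[q_t\,|\,\calF_{t-1}]\in\calQ$ is given by
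\begin{equation*}
\barq_t(\bW)=\int\tilell\big(\bv,\bW,\bz^*(\bv,\bW_{t-1})\big)\,d\bbP(\bv).
\end{equation*}
Hence $\barq_t\ge f$ everywhere, with equality at $\bW_{t-1}$. Thus
\begin{align*}
e_t&\defeq\frac1t\sum_{i=1}^t(q_i-\barq_i)\in\calQ,\\
\eta_t&\defeq\frac1t\sum_{i=1}^t\big(q_i(\bW_{i-1})-f(\bW_{i-1})\big)\in\bbR
\end{align*}
are averages of bounded martingale differences, and
\begin{equation}
\tilf_t\ge f+e_t\quad\text{on }\bbR^{F\times K}.\label{eq:major}
\end{equation}
By Lemma~\ref{lem:noise}, $\norm{e_t}+|\eta_t|=O(t^{-1/4})$ a.s. Fix a realization for which this bound and Assumption~\ref{as:dict} hold. The rest of the argument is deterministic, and constants may depend on the realization.

{\em Step 2: The surrogate values.} Put $u_t\defeq\tilf_t(\bW_t)\ge0$ and $a_t\defeq u_t-\eta_t$. Since $\bW_{t+1}$ minimizes $\tilf_{t+1}$,
\begin{equation*}
(t+1)u_{t+1}\le(t+1)\tilf_{t+1}(\bW_t)=tu_t+q_{t+1}(\bW_t).
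\end{equation*}
Subtracting $(t+1)\eta_{t+1}=t\eta_t+q_{t+1}(\bW_t)-f(\bW_t)$ gives the left half of
\begin{equation}
\boxed{(t+1)a_{t+1}-ta_t\le f(\bW_t)\le a_t+ct^{-1/4}.}\label{eq:key}
\end{equation}
The right half is \eqref{eq:major} evaluated at $\bW_t$. Comparing the two ends yields $a_{t+1}\le a_t+ct^{-5/4}$. So $a_t+c\sum_{i\ge t}i^{-5/4}$ is nonincreasing, and it is bounded below because $a_t\ge-\eta_t\to0$. Therefore $a_t$ and $u_t$ converge to a common limit $u\ge0$. By \eqref{eq:key}, $\limsup_tf(\bW_t)\le u$.

{\em Step 3: The matching lower bound.} Let
\begin{equation*}
\delta_t\defeq\sup_{s\ge t}|a_s-a_t|,\qquad T=T(t)\defeq t+1+\lfloor t\sqrt{\delta_t}\rfloor.
\end{equation*}
Then $\delta_t\to0$ and $T/t\to1$. The left half of \eqref{eq:key} telescopes, so
\begin{equation*}
\frac1{T-t}\sum_{s=t}^{T-1}f(\bW_s)\ge a_T+\frac{t(a_T-a_t)}{T-t}\ge a_T-\sqrt{\delta_t}.
\end{equation*}
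Hence some index $s=s(t)$ with $t\le s<T$ satisfies $f(\bW_s)\ge u-o(1)$. Every $q_i$ is nonnegative on $\calC$, so $t\tilf_t(\bW_s)\le s\tilf_s(\bW_s)=su_s$. For large $t$, \eqref{eq:growth} now gives
\begin{equation}
\frac{m_2}2\norm{\bW_s-\bW_t}^2\le\tilf_t(\bW_s)-u_t\le\frac st\,u_s-u_t\to0.\label{eq:stable}
\end{equation}
By Lemma~\ref{lem:reg}, $f$ is continuous on the compact set $\calC$, hence uniformly continuous there. Thus $f(\bW_t)=f(\bW_s)+o(1)\ge u-o(1)$, and $f(\bW_t)\to u$.
\end{proof}

\begin{theorem}[Convergence of the dictionaries]\label{thm:stat}
Almost surely, the distance from $\bW_t$ to the set of stationary points of \eqref{eq:problem} tends to zero.
\end{theorem}

\begin{proof}
Keep the realization fixed above. As $\calC$ is compact, it is enough to show that every limit point $\barW$ of $\{\bW_t\}$ is stationary. The $\tilf_t$ are bounded in $\calQ$, so along some subsequence $\bW_t\to\barW$ and $\tilf_t\to g\in\calQ$. Passing to the limit in \eqref{eq:major} gives $g\ge f$ on all of $\bbR^{F\times K}$, and Theorem~\ref{thm:values} gives $g(\barW)=u=f(\barW)$. Thus $\barW$ is an unconstrained minimizer of $g-f$, which is differentiable at $\barW$ by Lemma~\ref{lem:reg}. Hence $\nabla f(\barW)=\nabla g(\barW)$.

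Moreover, $\tilf_t\ge u_t$ on $\calC$ implies $g\ge u$ on $\calC$. So $\barW$ minimizes $g$ over the convex set $\calC$, and for all $\bW\in\calC$,
\begin{equation*}
\ip{\nabla f(\barW)}{\bW-\barW}=\ip{\nabla g(\barW)}{\bW-\barW}\ge0.\qedhere
\end{equation*}
\end{proof}

It remains to prove the two lemmas. Neither refers to the algorithm.

\begin{lemma}[Regularity of the codes and of $f$]\label{lem:reg}
The unique minimizer $\bz^*(\bv,\bW)$ of $\tilell(\bv,\bW,\cdot)$ over $\calZ$ is bounded and continuous on $\calV\times\calC$. The function $f:\bbR^{F\times K}\to\bbR$ is differentiable at every point of $\calC$.
\end{lemma}

\begin{proof}
The term $\psi$ does not affect $\bz^*$ and adds a differentiable function to $f$, so we may take $\psi=0$. Applying \eqref{eq:growth} at $\bz=\vecz$ gives
\begin{equation}
\tfrac{m_1}2\norm{\bz^*}^2\le\tfrac12\norm{\bv}^2+\phi(\vecz),\label{eq:bounded}
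\end{equation}
so $\bz^*$ is bounded. If $(\bv_n,\bW_n)\to(\bv,\bW)$ is any convergent sequence in $\calV\times\calC$, then every limit point of $\bz^*(\bv_n,\bW_n)$ minimizes $\tilell(\bv,\bW,\cdot)$ and hence equals $\bz^*(\bv,\bW)$. So $\bz^*$ is continuous.

Now fix $\bW\in\calC$ and $\bv\in\calV$. Write $\bz^*=(\bh^*,\br^*)$ for the optimal code, $\rho\defeq\norm{\bz-\bz^*}$, and $\bG(\bz)\defeq(\bW\bh+\br-\bv)\bh^{\top}$. For any $\bD\in\bbR^{F\times K}$, expanding the square gives
\begin{equation*}
\tilell(\bv,\bW+\bD,\bz)=\tilell(\bv,\bW,\bz)+\ip{\bG(\bz)}{\bD}+\tfrac12\norm{\bD\bh}^2.
\end{equation*}
Since $\bG$ is quadratic in $\bz$, and $\bv$ and $\bz^*$ are bounded, we have $\norm{\bG(\bz)-\bG(\bz^*)}\le c(\rho+\rho^2)$ with $c$ independent of $\bv$. If $c\norm{\bD}\le m_1/4$, then by \eqref{eq:growth}, for all $\bz\in\calZ$,
\begin{align*}
&\tilell(\bv,\bW+\bD,\bz)-\ell(\bv,\bW)-\ip{\bG(\bz^*)}{\bD}\\
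&\qquad\ge\tfrac{m_1}2\rho^2-c\norm{\bD}(\rho+\rho^2)\\
&\qquad\ge\tfrac{m_1}4\rho^2-c\norm{\bD}\rho\;\ge\;-c^2\norm{\bD}^2/m_1.
\end{align*}
At $\bz=\bz^*$ the left side equals $\frac12\norm{\bD\bh^*}^2$. Taking the infimum over $\bz$, we get
\begin{equation*}
\ell(\bv,\bW+\bD)=\ell(\bv,\bW)+\ip{\bG(\bz^*)}{\bD}+O(\norm{\bD}^2)
\end{equation*}
uniformly in $\bv\in\calV$. Integrating over $\bv$ shows that $f$ is differentiable at $\bW$.
\end{proof}

\begin{lemma}[Averages of martingale differences]\label{lem:noise}
Let $\{\xi_t\}_{t\ge1}$ be an $\{\calF_t\}$-adapted sequence in a Euclidean space, with $\bbE[\xi_t\,|\,\calF_{t-1}]=0$ and $\norm{\xi_t}\le c$ for a deterministic $c$. Then $S_t\defeq\xi_1+\cdots+\xi_t$ satisfies $\norm{S_t}/t=O(t^{-1/4})$ a.s.
\end{lemma}

\begin{proof}
The $\xi_t$ are orthogonal, so $\bbE\norm{S_t}^2\le c^2t$. Hence $\sum_kk^{-6}\norm{S_{k^4}}^2$ has finite expectation, and $\norm{S_{k^4}}=O(k^3)$ a.s. For $k^4\le t<(k+1)^4$, we have $\norm{S_t-S_{k^4}}\le c(t-k^4)=O(k^3)$. Thus $\norm{S_t}=O(t^{3/4})$ a.s.
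\end{proof}

\subsection{Discussions}
Table~\ref{tab:compare} lists what takes the place of each tool in the original proof. Its first four rows also describe, with minor variations, the method of \cite{Mairal_10,Mairal_13,Raza_16}.

\begin{table}[t]\centering\footnotesize
\caption{Ingredients of the two proofs.}\label{tab:compare}
\setlength\tabcolsep{3pt}
\begin{tabular}{|>{\raggedright\arraybackslash}p{.22\columnwidth}|>{\raggedright\arraybackslash}p{.41\columnwidth}|>{\raggedright\arraybackslash}p{.26\columnwidth}|}\hline
Task & Proof in \cite{Zhao_17} & This paper\\\hline
Comparing $\tilf_t$ with $f$ & Donsker and Glivenko-Cantelli theorems for Lipschitz classes & A variance bound (Lemma~\ref{lem:noise})\\\hline
Convergence of $\tilf_t(\bW_t)$ & Quasi-martingale convergence theorem & A monotone real sequence\\\hline
Stability of $\bW_t$ & Lipschitz estimates leading to steps of size $O(1/t)$ & Inequality \eqref{eq:stable}\\\hline
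Closing the gap & Summability, increment bounds and a lemma on series & One average of \eqref{eq:key}\\\hline
Regularity of $f$ & Danskin's theorem, maximum theorem, Leibniz rule and Lipschitz gradients & Expanding a square (Lemma~\ref{lem:reg})\\\hline
\end{tabular}
\end{table}

Empirical process theory enters the earlier proofs because the functions $\ell(\bv,\cdot)$, being defined by a minimization, need not lie in any finite-dimensional space. Those proofs first minimize out the codes ($\tilf_t\ge f_t$) and then average over the data ($f_t\approx f$). Step~1 takes these operations in the opposite order. It averages while the functions are still in $\calQ$, and only then uses $\barq_i\ge f$.

The $O(1/t)$ bound on the steps is avoided because Step~3 needs only that $\bW_s-\bW_t\to\vecz$ when $s/t\to1$. A move away from $\bW_t$ would raise the cost of the first $t$ samples, and the later samples cannot offset this increase because their costs are nonnegative. The convergence of $u_t$ therefore rules such a move out. Inequality \eqref{eq:stable} is also the only place where Assumption~\ref{as:dict} is used.

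Finally, \eqref{eq:major} holds outside $\calC$ as well. For this reason, limit points on the boundary of $\calC$, which include all dictionaries with a zero entry, need no separate treatment.

\section{Extensions}\label{sec:ext}
\subsection{Different Constraints and Regularizers}
The proofs use only that $\calC$ is compact and convex, and that $\calZ$ is closed, convex and contains $\vecz$. Under the same assumptions, they therefore apply to the simplex and elastic-net constraints and to the nonnegative outliers considered in \cite[Section~VI]{Zhao_17}. The regularizers considered there are instances of $\phi$ and $\psi$, since the entrywise $\ell_1$ norm agrees with a linear function on nonnegative matrices.

An unbounded closed convex set $\calC$, such as $\bbR_+^{F\times K}$, is also allowed if $\bW_0$ is fixed and Assumption~\ref{as:dict} holds in its original form. Indeed, \eqref{eq:bounded} does not involve $\bW$, so $\tilf_t(\bW_0)\le c$ for a deterministic $c$. By \eqref{eq:growth}, $\frac{m_2}2\norm{\bW_t-\bW_0}^2\le c$. Hence the iterates and their limit points lie in the interior of a fixed closed ball $\calB$. The theorems apply to $\calC\cap\calB$, and in the interior of $\calB$ stationarity over $\calC\cap\calB$ is the same as stationarity over $\calC$.

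\subsection{Mini-Batches}
Suppose that several independent samples are encoded with $\bW_{t-1}$ at time $t$, and that $q_t$ is the average of their surrogates. Then $q_t$ is still bounded in $\calQ$ and nonnegative on $\calC$, and its conditional mean is still $\barq_t$. No other property of $q_t$ was used, so both theorems hold with the same proofs.

\section{Conclusion and Future Work}\label{sec:con}
We have derived the convergence guarantees for online NMF with outliers from a variance bound and the inequality \eqref{eq:key}. The argument relies on independent samples, equal weights and a finite-dimensional space of surrogates, and it gives no convergence rate. It would be interesting to know whether the results for dependent data and the rates in \cite{Lyu_20,Lyu_22} admit equally short proofs.

\end{document}
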